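\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Harmonic-Mean Proof of Convergence\\ for Generative Cooperative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Cooperative Networks (GCNs) learn a distribution over texts by repeatedly
reweighting a generator with the scores of a discriminator. Their main guarantee states
that, when every step is solved exactly, the generator converges to the data distribution.
However, the original proof goes through an auxiliary sequence and two lemmas, and its
passage to the limit is incomplete. In this paper, we prove the full theorem in a few lines.
Each step forms the harmonic mean of the generator and the data distribution, and normalizing
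this mean can only increase it. The argument covers infinite output spaces, and gives
convergence in total variation with an explicit rate.
\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \citep{gan} improve a generator using feedback from a
discriminator, which learns to tell generated samples from real ones. For text, this feedback
cannot be differentiated through the samples, and the resulting methods have often
done worse than maximum likelihood \citep{fallshort}.

Building on Reward-augmented Maximum Likelihood \citep{rml}, \citet{gcn} introduced
\emph{Generative Cooperative Networks} (GCNs), where each new generator is fitted to the
product of the previous generator and the current discriminator. Their main theorem asserts
that the exact version of this process converges to the data distribution. To prove it, they
unroll a recursion in terms of all past normalizing constants, and then compare outcomes two
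at a time.

We observe that a lower bound on the probability of each single outcome is enough: if no
outcome has too little mass in the limit, then none can have too much. Such a bound comes
directly from the inequality between the harmonic and arithmetic means. This leads to two
contributions:
\begin{itemize}
\item We give a short, self-contained proof of the GCN convergence theorem under its original
hypotheses, which also closes a gap in the original argument;
\item We read off a convergence rate from the same proof, with a geometric factor $1/2$ that
cannot be improved.
\end{itemize}

\section{Cooperation as Harmonic Averaging}
\label{sec:main}

Let $p_d$ be the data distribution on a finite or countable set $\Y$, and let $p_0$ be an
initial generator. Iteration $t\geq 1$ of GCN training first chooses a discriminator
$D_t:\Y\to[0,1]$ to maximize
\[
\E_{y\sim p_d}[\log D(y)]+\E_{y\sim p_{t-1}}[\log(1-D(y))].
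\]
It then chooses a generator $p_t$ to minimize $KL(q_t\|p_t)$, where $q_t\propto p_{t-1}D_t$.

The theorem of \citet{gcn} assumes enough capacity and training for both optima to be
attained, in the explicit sense that $D_t=p_d/(p_d+p_{t-1})$ and $KL(q_t\|p_t)=0$. These two
assumptions give
\begin{equation}
\label{eq:update}
p_t(y)=\frac{1}{Z_t}\,\frac{p_d(y)\,p_{t-1}(y)}{p_d(y)+p_{t-1}(y)},
\qquad
Z_t=\sum_{y\in\Y}\frac{p_d(y)\,p_{t-1}(y)}{p_d(y)+p_{t-1}(y)}.
\end{equation}
A fraction $0/0$ is read as $0$, since $p_{t-1}(y)D_t(y)$ then vanishes whatever the value of
$D_t(y)$. We write $S=\{y:p_d(y)>0\}$ for the support of the data, and
$TV(p,q)=\frac12\sum_y|p(y)-q(y)|$ for the total variation distance. The following is
Theorem~2.1 of \citet{gcn} (we prove it in Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Suppose that $p_0(y)>0$ whenever $p_d(y)>0$, and that $p_t$ follows Eq.~\eqref{eq:update} for
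every $t\geq1$. Then $TV(p_t,p_d)\to0$ as $t\to\infty$. In particular, $p_t$ converges in
distribution to $p_d$.
\end{theorem}

The reason is that $p_t$ is proportional to the harmonic mean of $p_d$ and $p_{t-1}$. This
mean lies below the arithmetic mean, so its total mass is at most $1$, and normalization can
only raise it. In terms of reciprocals, each step therefore at least halves any excess of
$1/p_t(y)$ over $1/p_d(y)$, which leads to
\begin{equation}
\label{eq:key}
\frac{1}{p_t(y)}\;\leq\;\frac{1}{p_d(y)}+\frac{2^{-t}}{p_0(y)}
\qquad\text{for all } y\in S,\ t\geq 0.
\end{equation}

The next theorem turns this inequality into a rate (see Appendix~\ref{app:rate}). It plays no
part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}, let $r=p_d/p_0$ on $S$. For every $t\geq0$,
\[
TV(p_t,p_d)\;\leq\;\E_{y\sim p_d}\left[\frac{r(y)}{2^t+r(y)}\right].
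\]
If $r$ is not constant on $S$, then $\liminf_{t\to\infty}TV(p_t,p_d)^{1/t}\geq 1/2$.
\end{theorem}

For instance, if $p_0$ underestimates no probability by more than a factor $M$, the error is
at most $2^{-t}M$. Such an $M$ always exists when $\Y$ is finite. In the excluded case where
$r$ is constant, Eq.~\eqref{eq:update} already gives $p_1=p_d$.

\section{Related Work}

The closest work is Appendix~A.1 of \citet{gcn}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know of (we refer to the arXiv version). It introduces a
sequence $\hat z_t(y)=Z_t(\hat z_{t-1}(y)+1)$, relates it to the generator in a first lemma,
and shows in a second lemma that $Z_t<1$ for $t>1$. It then unrolls the recursion to find
that $\hat z_t(y)-\hat z_t(y')$ is a fixed multiple of $\prod_{s\leq t}Z_s$, and concludes that
all the $\hat z_t(y)$ tend to a common constant. Since $\hat z_t=p_d/p_t$, the identity for
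$1/p_t$ that we use is their recursion in another form, and is due to them.

Two steps of that argument need further justification. First, $Z_t<1$ does not force the
product to vanish, as $\prod_{s\geq2}(1-s^{-2})=1/2$ shows. Second, one must still get from
vanishing pairwise differences to a limit for the normalized probabilities, which involves an
infinite sum when $\Y$ is infinite. Our simplification is to insert the bound $Z_t\leq1/2$
into the recursion \emph{before} iterating it. The constant $Z_t$ is the only link between
different outcomes, so what remains is a scalar inequality with constant coefficients. The two
lemmas, the products, the pairwise comparison and the unknown limit are then all unnecessary.

The tools we use are classical. The bound $Z_t\leq1/2$ is equivalent to the nonnegativity of
the triangular discrimination $\sum_y(p_d-p_{t-1})^2/(p_d+p_{t-1})=2-4Z_t$
\citep[see][]{topsoe}. Our last step, which applies dominated convergence to the missing mass,
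is the argument of \citet{scheffe}. Both are written out in the proof.

Finally, reweighting by a classifier also underlies MaliGAN \citep{maligan} and boosted
density estimation \citep{grover,cranko}. These methods use the odds $D_t/(1-D_t)$, or a power
of them, so that an exact step takes a weighted geometric mean where GCNs take a harmonic one.
The boosting analyses track the decrease of $KL(p_d\|p_t)$, as does Theorem~2.2 of \citet{gcn}
for imperfect discriminators. This quantity cannot give Theorem~\ref{thm:main} in full,
because it may be infinite at every step. For example, $p_d(n)=1/(n(n+1))$ and
$p_0(n)=2^{-n}$ on $n\geq1$ have $KL(p_d\|p_0)=\infty$, and the divergence stays infinite since
$p_t\leq p_{t-1}/Z_t$.

\section{Conclusion}

Exact GCN training converges because a harmonic mean of two distributions has mass at most
one. This fact gives a lower bound on every probability, from which both convergence and its
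rate follow. Like the original theorem, our analysis concerns exact updates. It would be
interesting to know how much of Eq.~\eqref{eq:key} survives when both networks are learned from
finite samples.

\appendix
\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:main}}
\label{app:main}

Since $p_0>0$ on $S$, Eq.~\eqref{eq:update} keeps $Z_t>0$ and $p_t>0$ on $S$ at every step.
Summing the inequality $\frac{ab}{a+b}\leq\frac{a+b}{4}$ over $y$, with $a=p_d(y)$ and
$b=p_{t-1}(y)$, gives $Z_t\leq\frac12$. Hence, on $S$,
\[
\frac1{p_t}=Z_t\left(\frac1{p_d}+\frac1{p_{t-1}}\right)
\leq\frac12\left(\frac1{p_d}+\frac1{p_{t-1}}\right),
\]
and induction on $t$ gives $1/p_t\leq 1/p_d+2^{-t}/p_0$, which is Eq.~\eqref{eq:key}.

Thus $\liminf_t p_t(y)\geq p_d(y)$ on $S$, and trivially outside $S$. The positive part
$(p_d-p_t)_+$ therefore tends to $0$ pointwise, and it is bounded by the summable function
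$p_d$. Since $p_t$ and $p_d$ have the same total mass,
\[
TV(p_t,p_d)=\sum_{y\in\Y}\bigl(p_d(y)-p_t(y)\bigr)_+\longrightarrow0
\]
by dominated convergence. \qed

\medskip\noindent
With integrals in place of sums, the same proof applies to probability densities with respect
to any $\sigma$-finite measure.

\subsection{Proof for Theorem~\ref{thm:rate}}
\label{app:rate}

On $S$, Eq.~\eqref{eq:key} reads $p_t\geq p_d/(1+2^{-t}r)$, so that
$(p_d-p_t)_+\leq p_d\,r/(2^t+r)$. Summing over $S$ gives the upper bound.

For the lower bound, let $r_t=p_d/p_t$ on $S$, so that $r_0=r$ and $r_t=Z_t(1+r_{t-1})$.
Theorem~\ref{thm:main} gives $r_t\to1$ pointwise, and hence $Z_t\to1/2$. Fix $y,y'\in S$ with
$r(y)\neq r(y')$. Subtracting the recursions at $y$ and $y'$, as \citet{gcn} do, we get
\[
|r(y)-r(y')|\prod_{s=1}^tZ_s=|r_t(y)-r_t(y')|
\leq\left(\frac1{p_t(y)}+\frac1{p_t(y')}\right)TV(p_t,p_d),
\]
where the inequality uses $|r_t-1|=|p_d-p_t|/p_t\leq TV(p_t,p_d)/p_t$ at both points. The
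factor in parentheses has a finite positive limit, and
$\bigl(\prod_{s=1}^tZ_s\bigr)^{1/t}\to1/2$. Taking $t$-th roots proves the claim. \qed

\end{document}
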